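\documentclass[10pt,a4paper,onecolumn]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Exact confidence limits for the differential entropy\\ of the Gamma distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The available intervals for the entropy of a gamma distribution with unknown shape and scale, Bayesian or not, have only approximate coverage. For every sample size $n\ge4$ we construct confidence limits whose coverage equals the nominal level, at all levels and all parameter values. The limits are finite, nested and equivariant under a change of unit. They differ from the efficient large-sample limits by $O_P(n^{-1/2})$ standard errors, uniformly over the whole parameter space. The construction rests on a Stein identity for the minimum variance unbiased estimator of the entropy, and on a general theorem that turns such identities into exact limits. It extends to any linear combination of entropies from independent samples. We also prove that no prior that is a power of the scale gives exact limits at any sample size, and that no smooth positive prior with a proper posterior is second-order matching for the entropy.
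\end{abstract}

\section{Introduction}

The differential entropy $H=\E(-\log f(X))$ of Shannon \cite{shannon} summarizes how unpredictable a random quantity is, and in applications it is often estimated from a few dozen observations. We study it for the gamma density
\begin{equation}\label{pdf}
f(x\,|\,\alpha,\beta)=\frac{\beta^\alpha}{\Gamma(\alpha)}x^{\alpha-1}e^{-\beta x},\qquad x>0,
\end{equation}
with $\alpha,\beta>0$ both unknown. If $\psi$ denotes the digamma function, then
\begin{equation*}
H=h(\alpha)-\log\beta,\qquad h(\alpha)=\alpha+\log\Gamma(\alpha)+(1-\alpha)\psi(\alpha).
\end{equation*}

Ramos, Egbon, Ramos, Rodrigues and Louzada \cite{ramos} point out two defects of maximum likelihood for $H$ in small samples: the estimator is biased, and the intervals miss their nominal coverage. They derive four objective posteriors and choose by simulation the one that reduces these defects most. This leaves open whether the defects can be removed altogether, by a prior or in any other way, and at what cost in efficiency.

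Exact inference is classical for the shape \cite{glaser}, the scale \cite{eb} and the mean \cite{jensen} of \eqref{pdf}. In those cases the hypothesis is linear in the natural parameters, so conditioning eliminates the nuisance parameter (see \cite{sh}). A level set of $H$ is a transcendental curve, and scale invariance does not eliminate $\alpha$. For curved hypotheses, Wijsman \cite{wijsman} and Linnik \cite{linnik} obtain similar tests by applying to an arbitrary function an operator that produces unbiased estimators of zero. We use the same principle. Their results concern one hypothesis at one level, and do not assert that the tests can be inverted into intervals. Recently Orabona \cite{orabona}, building on Hoeffding \cite{hoeffding}, obtained exact and asymptotically optimal intervals for the mean of a bounded variable, where a bounded unbiased estimating function is given from the start. We know of no earlier exact interval for the gamma entropy.

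Our main result, Theorem \ref{main}, gives an exact and efficient system of confidence limits for $H$ for each $n\ge4$. We first derive an identity that expresses $H\,\E g$, for a statistic $g$, as the expectation of another statistic. We then choose $g$ by solving Stein's equation \cite{stein} for a Cauchy distribution function of width of order $n^{-1/2}$. This produces a statistic with exactly the required expectation. The difficulty is to prove that, on every sample, it is a distribution function in the hypothesized entropy and is monotone in the level.

Section \ref{freq} contains the construction. Section \ref{bayes} shows that the usual kinds of objective prior cannot achieve the same. Section \ref{appl} treats comparisons between samples and other entropies, and Section \ref{final} lists what remains open. The longer proofs are in the appendices.

\section{Frequentist approach}\label{freq}

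Let $X_1,\dots,X_n$ be a sample from \eqref{pdf}. The statistics
\[
S=\sum_{i=1}^nX_i,\qquad T=-\sum_{i=1}^n\log(nX_i/S)
\]
are independent, and jointly complete and sufficient. The maximum likelihood estimators are $\hat\alpha=\hat\alpha(T)$, where $\log\hat\alpha(t)-\psi(\hat\alpha(t))=t/n$, and $\hat H_{\rm ML}=\log S+h(\hat\alpha)-\log(n\hat\alpha)$. The information bound for $H$ is $V(\alpha)/n$, and the usual standard error is $\sigma=\sigma(T)$, where
\[
V(\alpha)=(1-\alpha)^2\psi'(\alpha)+2-\alpha,\qquad \sigma(t)^2=V(\hat\alpha(t))/n .
\]
The efficient large-sample upper limit of level $\gamma$ is $\hat H_{\rm ML}+z_\gamma\sigma$, with $z_\gamma=\Phi^{-1}(\gamma)$ the standard normal quantile.

\subsection{From a Stein identity to exact limits}

In this subsection $H$ is any real parameter of any statistical model.

\begin{definition}\label{triple}
Let $\hat H$ and $\sigma$ be statistics with $\E|\hat H|+\E\sigma^2<\infty$. Let $N(d\Delta,d\kappa)$ be a signed measure on $\R\times(0,1)$, computed from the data, whose total variation may be infinite near $\kappa=1$. Suppose that $\sigma\ge\sigma_0$ and $\kappa\sigma\ge\sigma_0$ $N$-a.e., for a constant $\sigma_0>0$. We call $(\hat H,\sigma,N)$ a \emph{Stein triple for $H$ with accuracy $\eps$ and constant $B$} if
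\begin{equation}\label{S}
\E\big[(H-\hat H)G(\hat H,\sigma)\big]=\E\Big[\sigma\int\big\{G(\hat H,\sigma)-G(\hat H-\sigma\Delta,\kappa\sigma)\big\}\,dN\Big]
\end{equation}
for all parameter values and all bounded Lipschitz $G$ on $\R\times[\sigma_0,\infty)$, and if on every sample
\begin{itemize}
\item[(N1)] $\int|\Delta|\,d|N|\le B$ and $|1+\int\Delta\,dN|\le B\eps$;
\item[(N2)] $\int\kappa^{-2}(\Delta^2+1-\kappa)\{1+|\Delta|/\eps+(1-\kappa)/\eps^2\}^2\,d|N|\le B\eps$;
\item[(N3)] the $\kappa$-marginal of $\kappa^{-2}(1+|\Delta|/\eps)^2|N|$ has a density bounded by $B\eps/(1-\kappa)^2$.
\end{itemize}
\end{definition}

The conditions say that the jumps in \eqref{S} are small and that, to first order, \eqref{S} is Gaussian integration by parts. They remain true when $\eps$ is increased.

Fix $\delta>0$. Let $Z$ be standard normal and let $\mathcal C$ be an independent standard Cauchy variable. Put $\gamma(\lambda)=\PP(Z+\delta\mathcal C\le\lambda)$, and let $\gamma\mapsto\lambda_\gamma$ be the inverse function. For $\lambda\in\R$ define
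\begin{equation}\label{pq}
p(z)=\frac{\delta}{\pi\{\delta^2+(z-\lambda)^2\}},\qquad q(z)=\int_0^1\E\,p\big(uz+\sqrt{1-u^2}\,Z\big)\,du ,
\end{equation}
and, with $z=(y-\hat H)/\sigma$,
\begin{equation}\label{F}
F(y,\lambda)=1-\gamma(\lambda)+zq(z)-\int\Big\{q(z)-\frac1\kappa\, q\Big(\frac{z+\Delta}{\kappa}\Big)\Big\}\,dN .
\end{equation}

\begin{theorem}\label{general}
For each $B$ there is $M\ge1$ with the following property. Let $(\hat H,\sigma,N)$ be a Stein triple with accuracy $\eps$ and constant $B$, and take $\delta=M\eps$. Then, on every sample and for every $\lambda$, $F(\cdot,\lambda)$ is a continuous, strictly increasing distribution function. Let $W$ be uniform on $(0,1)$ and independent of the triple, and define $U_\gamma$ by $F(U_\gamma,\lambda_\gamma)=W$. Then, for all parameter values and all $0<\gamma<\gamma'<1$,
\begin{itemize}
\item[(a)] $\PP(H\le U_\gamma)=\gamma$;
\item[(b)] $\frac13\sigma(\lambda_{\gamma'}-\lambda_\gamma)\le U_{\gamma'}-U_\gamma\le3\sigma(\lambda_{\gamma'}-\lambda_\gamma)$;
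\item[(c)] $\PP\big(|U_\gamma-\hat H-\lambda_\gamma\sigma|>x\delta\sigma\big)\le1/x$ for all $x>0$.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix \ref{Ageneral}.\end{proof}

\subsection{The gamma entropy}

The density of $T$ is proportional to $e^{-\alpha t}k(t)$, where $k$ vanishes for $t\le0$ and is the convolution of the functions $(1-e^{-t})^{j/n-1}$, $t>0$, for $j=1,\dots,n-1$ \cite{glaser}. Put
\[
\rho_s(t)=\frac{k(t-s)}{k(t)},\qquad \omega(s)=\frac{s}{1-e^{-s}},\qquad w_0=\omega-\omega',\qquad w_1(s)=-\omega(s/n),\qquad w=w_0+w_1 .
\]
Our estimator is
\begin{equation}\label{Hhat}
\hat H=\log S+\hat\eta(T),\qquad \hat\eta(t)=h(1)-\psi(n)+\int_0^\infty\{e^{-s}-\rho_s(t)\}\,w(s)\,\frac{ds}{s}.
\end{equation}
Given $T=t$, let $N$ be the sum, over $j=0,1$, of the images of the measures $\rho_s(t)w_j(s)\,ds/(s\,\sigma(t))$ on $(0,t)$ under the maps
\begin{equation}\label{jumps}
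s\longmapsto(\Delta_j,\kappa)=\Big(\frac{\hat\eta(t)-\hat\eta(t-s)+js/n}{\sigma(t)},\ \frac{\sigma(t-s)}{\sigma(t)}\Big).
\end{equation}

\begin{theorem}\label{steingamma}
There is an absolute constant $B$ such that, for all $n\ge4$, $(\hat H,\sigma,N)$ is a Stein triple for the gamma entropy with accuracy $n^{-1/2}$ and constant $B$. The estimator $\hat H$ is the uniformly minimum variance unbiased estimator of $H$. For all large $n$, $|\hat H-\hat H_{\rm ML}|\le B\sigma/\sqrt n$ on every sample.
\end{theorem}
\begin{proof} See Appendix \ref{Agamma}.\end{proof}

\begin{theorem}\label{main}
For every $n\ge4$ there are real-valued symmetric statistics $U_\gamma(X_1,\dots,X_n)$, $0<\gamma<1$, such that:
\begin{itemize}
\item[(i)] $\PP_{\alpha,\beta}(H\le U_\gamma)=\gamma$ for all $\alpha$, $\beta$ and $\gamma$;
\item[(ii)] $U_\gamma$ is continuous and strictly increasing in $\gamma$, and $[U_\gamma,U_{\gamma'}]$ covers $H$ with probability exactly $\gamma'-\gamma$;
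\item[(iii)] multiplying the data by $c>0$ adds $\log c$ to every $U_\gamma$;
\item[(iv)] for fixed $\gamma$, as $n\to\infty$, uniformly in $(\alpha,\beta)\in(0,\infty)^2$,
\[
U_\gamma=\hat H_{\rm ML}+\sigma\big\{z_\gamma+O_P(n^{-1/2})\big\}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
The vector $D=(X_i/S)_{i\le n}$ is independent of $S$, and its conditional law given $T$ is free of the parameters. For $n\ge3$ each pair $(D_i,T)$ has a density, so the conditional distribution function of $\max_iD_i$ given $T$ is continuous. Let $W$ be this function evaluated at $\max_iD_i$. Then $W$ is symmetric, scale invariant, uniform and independent of $(S,T)$.

Apply Theorems \ref{general} and \ref{steingamma} with this $W$. Given $(S,T)$, $U_\gamma$ has a continuous law, so (a) and (b) give (i) and (ii). A change of unit shifts $\hat H$ by $\log c$ and fixes $\sigma$, $N$ and $W$, which gives (iii). By Fourier inversion,
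\[
|\gamma(\lambda)-\Phi(\lambda)|\le\frac1\pi\int_0^\infty e^{-\xi^2/2}\,\frac{1-e^{-\delta\xi}}{\xi}\,d\xi\le\delta .
\]
Hence $\lambda_\gamma=z_\gamma+O(n^{-1/2})$, and (iv) follows from (c) and the last part of Theorem \ref{steingamma}.
\end{proof}

At a fixed parameter value the exact limits are thus within $O_P(1/n)$ of the large-sample ones. In particular, $U_{1/2}$ is an efficient estimator that is exactly median unbiased.

\section{Bayesian Inference}\label{bayes}

We now ask whether posterior quantiles could have played the role of $U_\gamma$.

\subsection{Priors that are powers of the scale}

Consider the priors
\begin{equation}\label{prior}
\beta^{a-1}\,d\beta\;\Pi(d\alpha),
\end{equation}
where $a\in\R$ and $\Pi$ is any nonzero $\sigma$-finite measure. Both may depend on $n$. Inference from such a prior does not depend on the unit of measurement. The Jeffreys prior, the two reference priors and the matching prior used in \cite{ramos} all have this form with $a=0$.

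\begin{theorem}\label{noprior}
Let $n\ge2$ and $0<\gamma<1-e^{-n}$. There is no prior \eqref{prior} with an almost surely proper posterior whose posterior $\gamma$-quantile of $H$ is an upper limit with coverage $\gamma$ for all $(\alpha,\beta)$.
\end{theorem}
\begin{proof} See Appendix \ref{Anoprior}.\end{proof}

\subsection{Matching priors}

Let $\theta_1$ be the parameter of interest and $\theta_2$ an orthogonal nuisance parameter. For one observation, let $l$ be the log-likelihood, $I_{11},I_{22}$ the informations, $L_{1,1,1}=\E(\partial_1l)^3$ and $L_{112}=\E\,\partial_1^2\partial_2l$. A smooth positive prior is first-order matching for $\theta_1$, meaning that its quantiles have coverage error $o(n^{-1/2})$, if and only if its density is $I_{11}^{1/2}g(\theta_2)$ for some $g$. It is second-order matching, with error $o(n^{-1})$, if and only if in addition
\begin{equation}\label{MD}
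\tfrac16\,g\,\partial_1\big(I_{11}^{-3/2}L_{1,1,1}\big)+\partial_2\big(I_{11}^{-1/2}I_{22}^{-1}L_{112}\,g\big)=0 .
\end{equation}
These characterizations are due to Tibshirani \cite{tib} and Mukerjee and Dey \cite{md}.

\begin{theorem}\label{matching}
The smooth positive first-order matching priors for $H$ are
\[
\pi(\alpha,\beta)=\frac{\sqrt{V(\alpha)}}{\beta^2}\;g\Big(\frac{\alpha-1}{\beta}\Big),
\]
with $g$ smooth and positive on $\R$. Second-order matching forces $g$ to be constant, and then the posterior is improper for every sample.
\end{theorem}
\begin{proof} See Appendix \ref{Amatching}.\end{proof}

At $\alpha=1$ these priors are proportional to $\beta^{-2}$. Therefore none of the four priors in \cite{ramos} is even first-order matching for the entropy. The matching prior used there was designed for a different parameter of interest.

\section{Application}\label{appl}

\subsection{Comparing entropies}

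In \cite{ramos} the entropies of reign lengths in the Achaemenid and Roman empires are compared through two separate credible intervals. Inference on their difference is a problem of Behrens--Fisher type with three nuisance parameters. It has an exact solution.

\begin{theorem}\label{contrast}
Consider finitely many independent gamma samples of sizes $n_i\ge4$, with unrelated parameters and entropies $H_i$, and let $H=\sum a_iH_i$ with all $a_i\neq0$. Put $\hat H=\sum a_i\hat H_i$, $\sigma^2=\sum a_i^2\sigma_i^2$ and $\delta=M/\sqrt{\min n_i}$, where $M$ is a suitable absolute constant. Then there are statistics $U_\gamma$ satisfying (a)--(c) of Theorem \ref{general}.
\end{theorem}
\begin{proof}
Let $u_i=a_i\sigma_i/\sigma$, so that $\sum u_i^2=1$, and let $\eps=(\min n_i)^{-1/2}$. Let $N$ be the sum of the images of $u_iN_i$ under the maps given by
\[
\Delta=u_i\Delta_i,\qquad 1-\kappa^2=u_i^2(1-\kappa_i^2).
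\]
Applying \eqref{S} to each sample, conditionally on the others, gives \eqref{S} for $H$. Condition (N1) follows from $\sum u_i^2=1$. Condition (N2), with constant $2B$, follows from $\kappa\ge\kappa_i$ and $1-\kappa\le2u_i^2(1-\kappa_i)$. Since $d\kappa_i/d\kappa=\kappa/(u_i^2\kappa_i)$, the $i$th term contributes to the density in (N3) at most
\[
|u_i|\,\frac{\kappa_i^2}{\kappa^2}\,\frac{B\eps}{(1-\kappa_i)^2}\,\frac{\kappa}{u_i^2\kappa_i}\le\frac{4|u_i|^3B\eps}{(1-\kappa)^2}.
\]
So we have a Stein triple with constant $4B$. Apply Theorem \ref{general}, taking $W$ from the first sample.
\end{proof}

\subsection{R\'enyi and Tsallis entropies}

These entropies are proposed in \cite{ramos} for further study. For them we obtain exactness and the rate $n^{-1/2}$, but we do not claim efficiency.

\begin{theorem}\label{renyi}
For $n\ge4$ and $0<\nu<1$, the R\'enyi entropy $H_\nu=(1-\nu)^{-1}\log\int f^\nu$ has limits $U_\gamma$ satisfying (i)--(iii) of Theorem \ref{main}, with $U_{\gamma'}-U_\gamma\le C(\nu,\gamma,\gamma')\,\sigma$.
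\end{theorem}
\begin{proof} See Appendix \ref{Arenyi}.\end{proof}

The Tsallis entropy of order $\nu$ is an increasing function of $H_\nu$, so it inherits exact limits.

\section{Final Remarks}\label{final}

Both small-sample defects of maximum likelihood for the gamma entropy can be removed. The estimator \eqref{Hhat} has no bias, the limits of Theorem \ref{main} have no coverage error, and neither loses first-order efficiency.

The results have limitations. The sample sizes $n=2,3$ are not covered by Theorem \ref{main}. The constant $M$ is absolute, but we have not computed it, and we make no numerical comparison of interval lengths. The identity $\E F(H,\lambda)=1-\gamma(\lambda)$ holds for every $\delta>0$, so the practical question is how small $\delta$ can be while $F$ stays monotone. The limits use the ancillary statistic $W$, so they are not functions of $(S,T)$ alone. We do not know whether exact limits depending only on $(S,T)$ exist. Section \ref{bayes} excludes the most natural candidates.

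Theorem \ref{general} is not tied to the gamma model. It applies to any parameter for which a Stein triple can be found.

\section{Appendices}

The letters $c,C$ denote positive absolute constants that may change from line to line. The symbols $O(\cdot)$ and $\asymp$ also refer to absolute constants.

\subsection{Proof of Theorem \ref{general}}\label{Ageneral}

Primes denote derivatives in $z$, and $\partial$ stands for either $\partial_z$ or $\partial_\lambda$. Put $K(z)=\{\delta^2+(z-\lambda)^2\}^{-1}$, so that $p=\delta K/\pi$. The function $K^{-1/2}$ is $1$-Lipschitz and at least $\delta$. This gives the first of the following inequalities, and the second is immediate:
\begin{equation}\label{K}
K(z+v)\le(1+|v|/\delta)^2K(z),\qquad K(z/u)\le K(z+(1-u)\lambda)\quad(0<u\le1).
\end{equation}

Let $\Psi(z)=\int_{-\infty}^zp$, so that $\E\Psi(Z)=1-\gamma(\lambda)$. Formula \eqref{pq} is the semigroup solution \cite{barbour} of Stein's equation
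\begin{equation}\label{steineq}
zq(z)-q'(z)=\Psi(z)-\E\Psi(Z).
\end{equation}
To check this, integrate $\frac{d}{du}\E\Psi(uz+\sqrt{1-u^2}Z)$ over $(0,1)$. By \eqref{pq}, $q$, $q'$ and $q''$ are bounded and tend to $0$ as $|z|\to\infty$. By \eqref{steineq}, $(zq)'=p+q''$.

\begin{lemma}\label{qbounds}
(a) Each of $|\partial p|$, $|\partial q'|$ and $|\partial q''|$ is at most $K$.

(b) If $|\lambda|\ge\max(1/\delta,\delta/2)$, then $|\partial q|\le C\,(p/|\lambda|+\lambda^{-2})$.
\end{lemma}
\begin{proof}
(a) We have $|\partial p|=2\delta|z-\lambda|K^2/\pi\le K$. Insert $p(x)=\pi^{-1}\operatorname{Re}\int_0^\infty e^{i\xi(x-\lambda)-\delta\xi}d\xi$ in \eqref{pq}, and substitute $a=u\xi$, $v=(1-u)\xi$. With $\zeta=\delta+v-i(z-\lambda)$ this gives
\[
q(z)=\frac1\pi\operatorname{Re}\int_0^\infty e^{-v(\delta+i\lambda)-v^2/2}\int_0^\infty\frac{e^{-a\zeta}}{a+v}\,da\,dv .
\]
The operator $\partial_z$ multiplies the integrand by $ia$, and $\partial_\lambda$ multiplies it by $-i(a+v)$. In the formula for $\partial q^{(j)}$, $j=1,2$, rotate the inner contour to the ray $a\zeta>0$. On this ray $\operatorname{Re}a>0$, so $|a/(a+v)|\le1$, and the inner integral is at most $j!\,|\zeta|^{-j-1}$ in modulus. Since $|\zeta|^2\ge K^{-1}+v^2$,
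\[
|\partial q'|\le\frac K\pi\int_0^\infty e^{-v^2/2}dv\le K,\qquad|\partial q''|\le\frac2\pi\int_0^\infty(K^{-1}+v^2)^{-3/2}dv\le K .
\]

(b) If $|z|\le|\lambda|/2$, then \eqref{pq} and $|\partial p|\le K$ give
\[
|\partial q(z)|\le16\lambda^{-2}+\delta^{-2}\,\PP(|Z|>|\lambda|/4)\le C\lambda^{-2},
\]
because $\delta^{-1}\le|\lambda|$. If $z\ge|\lambda|/2$, write the bounded solution of \eqref{steineq} as
\[
q(z)=\int_0^\infty e^{-zv-v^2/2}\{\Psi(z+v)-\E\Psi(Z)\}\,dv .
\]
Then $|\partial q(z)|\le\int_0^\infty e^{-|\lambda|v/2}\{p(z+v)+v+\E p(Z)\}\,dv$. Here $p(z+v)\le(1+|\lambda|v)^2p(z)$ by \eqref{K}, and $\E p(Z)\le4\delta\lambda^{-2}+e^{-\lambda^2/8}\le C/|\lambda|$. The bound follows on integrating. The case $z\le-|\lambda|/2$ follows from the symmetry $(z,\lambda)\mapsto(-z,-\lambda)$.
\end{proof}

\emph{Step 1: the expectation of $F$.} The function $G(x,\sigma)=\sigma^{-1}q((H-x)/\sigma)$ is bounded and Lipschitz for $\sigma\ge\sigma_0$, since its partial derivatives are $-q'/\sigma^2$ and $-(zq)'/\sigma^2$. For this $G$, \eqref{S} says that the last two terms of \eqref{F} at $y=H$ have total expectation zero. Thus
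\begin{equation}\label{mean}
\E F(H,\lambda)=1-\gamma(\lambda).
\end{equation}

\emph{Step 2: a decomposition.} By \eqref{steineq}, $F=\Psi(z)+R_1+R_2+R_3$, where
\[
R_1=q'(z)\Big(1+\int\Delta\,dN\Big),\qquad R_2=\int\{q(z+\Delta)-q(z)-\Delta q'(z)\}\,dN,\qquad R_3=\int J\,dN,
\]
\begin{equation}\label{J}
J=\frac1\kappa\, q\Big(\frac{z+\Delta}\kappa\Big)-q(z+\Delta)=\int_\kappa^1(p+q'')\Big(\frac{z+\Delta}{u}\Big)\frac{du}{u^2}.
\end{equation}
The integrands of $R_2$ and $R_3$, and their first derivatives, are bounded by a multiple (depending on $\delta$) of $|\Delta|+\kappa^{-2}(1-\kappa)$, which is $|N|$-integrable. So $F$ is $C^1$ in $(z,\lambda)$, we may differentiate under the integrals, and each $R_i$ tends to $0$ as $|z|\to\infty$.

\emph{Step 3: the remainders.} We claim that $|\partial R_i|\le CB\eps K(z)$ for $i=1,2,3$. For $R_1$ this follows from Lemma \ref{qbounds}(a) and (N1). For $R_2$, Taylor's formula, \eqref{K} and $\delta\ge\eps$ give
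\[
|\partial R_2|\le K(z)\int\Delta^2(1+|\Delta|/\eps)^2\,d|N|\le B\eps K(z).
\]

For $R_3$, put $d=K(z)^{-1/2}\ge\delta$ and split the domain of integration in two. The first part is where $|\lambda|\le1/\eps$ or $(1-\kappa)|\lambda|\le d/2$. The second form of \eqref{J}, Lemma \ref{qbounds}(a) and \eqref{K} give
\[
|\partial J|\le2\,\frac{1-\kappa}{\kappa^2}\,\sup_{\kappa\le u\le1}K\big(z+\Delta+(1-u)\lambda\big).
\]
If $|\lambda|\le1/\eps$, the supremum is at most $\{1+|\Delta|/\eps+(1-\kappa)/\eps^2\}^2K(z)$. If $(1-\kappa)|\lambda|\le d/2$, it is at most $4(1+|\Delta|/\eps)^2K(z)$. By (N2), this part contributes at most $8B\eps K(z)$.

On the second part, $|\lambda|>1/\eps\ge1/\delta$ and $(1-\kappa)|\lambda|>d/2\ge\delta/2$, so Lemma \ref{qbounds}(b) applies. With the first form of \eqref{J} and \eqref{K}, it gives
\[
|\partial J|\le\frac{C}{\kappa^2}\Big(1+\frac{|\Delta|}\eps\Big)^2\Big\{\frac{p(z)}{|\lambda|}+\frac1{\lambda^2}+\frac{p(z+(1-\kappa)\lambda)}{|\lambda|}\Big\}.
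\]
Since $p(z)\le1/d$ and $1/|\lambda|<2(1-\kappa)/d$, the first two terms in braces are at most $C(1-\kappa)K(z)$, and (N2) applies again. For the third term, the density in (N3) is at most $4B\eps\lambda^2K(z)$ on this part, while $\int p(z+(1-\kappa)\lambda)\,d\kappa\le1/|\lambda|$. So it too contributes at most $CB\eps K(z)$, and the claim is proved.

\emph{Step 4: conclusion.} We have $\partial_z\Psi=-\partial_\lambda\Psi=p=M\eps K/\pi$. If $M$ is a large enough multiple of $1+B$, Step 3 yields
\begin{equation}\label{slopes}
\tfrac12p\le\partial_zF\le\tfrac32p,\qquad\tfrac12p\le-\partial_\lambda F\le\tfrac32p .
\end{equation}
Together with Step 2, this shows that $F(\cdot,\lambda)$ increases strictly from $0$ to $1$. Now $\PP(U_\gamma<H)=\PP(W<F(H,\lambda_\gamma))=1-\gamma$ by \eqref{mean}, which is (a). By \eqref{slopes}, the solution $U$ of $F(U,\lambda)=W$ has $dU/d\lambda\in[\sigma/3,3\sigma]$, which is (b). Given the triple, $(U_\gamma-\hat H-\lambda_\gamma\sigma)/(\delta\sigma)$ has a density at most $3/2$ times that of $\mathcal C$. As $\PP(|\mathcal C|>x)\le2/(\pi x)$, (c) follows. \qed

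\subsection{Proof of Theorem \ref{steingamma}}\label{Agamma}

In Steps 1--7 we fix $t>0$ and write $\alpha=\hat\alpha(t)$, $\sigma=\sigma(t)$, $\rho_s=\rho_s(t)$, $\eps=n^{-1/2}$ and $\tau^2=n\{\psi'(\alpha)-1/\alpha\}$. All estimates are uniform in $t$ and $n$. Note that $|w_j(s)|\le1+s$.

\emph{Step 1: the standard error.} We have $\psi'(\alpha)=\int_0^\infty e^{-\alpha s}\omega(s)\,ds$, where $\omega(0)=1$ and $\omega'$ increases from $1/2$ to $1$. Integration by parts gives $\alpha\psi'(\alpha)-1=\int_0^\infty e^{-\alpha s}\omega'(s)\,ds$. Hence $\psi'(\alpha)-1/\alpha$ lies between $1/(2\alpha^2)$ and $1/\alpha^2$, and $\log\alpha-\psi(\alpha)$ lies between $1/(2\alpha)$ and $1/\alpha$. Therefore
\begin{equation}\label{basic}
n/2\le\alpha t\le n,\qquad n/2\le\alpha^2\tau^2\le n,\qquad\hat\alpha'(t)=-\tau^{-2}.
\end{equation}
The same formulas show that $w_0$ has Laplace transform $1+(1-\alpha)\psi'(\alpha)=h'(\alpha)$, and that $w_1$ has Laplace transform $-n\psi'(n\alpha)$. It follows that
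\begin{equation}\label{lapw}
\int_0^\infty e^{-\alpha s}w_1\,ds=-\frac1\alpha+O\Big(\frac1{n\alpha^2}\Big),\qquad\int_0^\infty e^{-\alpha s}w\,ds=\frac{(1-\alpha)\tau^2}{n}+O\Big(\frac1{n\alpha^2}\Big).
\end{equation}
A second integration by parts gives
\[
V(\alpha)=\frac12+\int_0^\infty e^{-\alpha s}(\omega''-2\omega'+\omega)\,ds,\qquad\omega''-2\omega'+\omega=\frac{s\coth(s/2)-2}{(1-e^{-s})^2}\asymp1+s .
\]
Thus $V\ge1/2$, $V\asymp(1+1/\alpha)^2$ and $-V'\asymp\alpha^{-2}+\alpha^{-3}$. We may take $\sigma_0=(2n)^{-1/2}$, and by \eqref{basic},
\begin{equation}\label{sigma}
\sigma(t)\asymp\frac{1+t/n}{\sqrt n},\qquad\sigma'(t)\asymp n^{-3/2}.
\end{equation}
For $\kappa=\sigma(t-s)/\sigma(t)$ and $0<s<t$, this means that $\kappa$ decreases in $s$ and
\begin{equation}\label{kappa}
\kappa\asymp\frac{n+t-s}{n+t},\qquad1-\kappa\asymp s\,\Big|\frac{d\kappa}{ds}\Big|\asymp\frac{s}{n+t}.
\end{equation}

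\emph{Step 2: the law of $T$.} The Laplace transform $L$ of $k$ is proportional to $\prod_{j=1}^{n-1}\Gamma(\alpha)/\Gamma(\alpha+j/n)$. Hence
\[
-\frac{L'(\alpha)}{L(\alpha)}=\int_0^\infty e^{-\alpha s}m(s)\,ds,\qquad m(s)=\sum_{j=1}^{n-1}\frac{1-e^{-js/n}}{1-e^{-s}} .
\]
By concavity of $x^{j/n}$, $m$ increases from $(n-1)/2$ to $n-1$. The display says that $T$ is infinitely divisible with L\'evy density $e^{-\alpha s}m(s)/s$, and that $tk(t)=(m*k)(t)$. Differentiating the last equation gives $tk'=\frac{n-3}2k+m'*k\ge\frac{n-3}2k$. So $k$ is increasing and
\begin{equation}\label{rho1}
\rho_s\le(1-s/t)^{(n-3)/2}\qquad(0<s<t).
\end{equation}

\emph{Step 3: a local expansion for large $n$.} Let $\varphi$ and $\chi$ be the density and the characteristic function of $(T-t)/\tau$ when the shape is $\alpha=\hat\alpha(t)$. Since $m\ge(n-1)/2$, for $n\ge20$ we have
\[
|\chi(\xi)|\le\{1+\xi^2/(\alpha\tau)^2\}^{-(n-1)/4}\le(1+\xi^2/20)^{-4}.
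\]
Moreover,
\[
\E T=n\{\psi(n\alpha)-\psi(\alpha)-\log n\}=t+O(1/\alpha),\qquad\operatorname{Var}T=n\psi'(\alpha)-n^2\psi'(n\alpha)=\tau^2+O(\alpha^{-2}),
\]
and the third moment of the L\'evy measure is at most $2n/\alpha^3$. Therefore $\log\chi(\xi)=-\xi^2/2+O(\eps(|\xi|+|\xi|^3))$ for all real $\xi$. Using $|e^a-e^b|\le|a-b|\max(|e^a|,|e^b|)$, Fourier inversion shows that $\varphi$ and its first three derivatives are uniformly within $C\eps$ of those of the standard normal density. Fix an absolute $n_0\ge20$ such that $\varphi(0)\ge1/4$ whenever $n\ge n_0$.

The density of $T$ is proportional to $e^{-\alpha\,\cdot}k(\cdot)$. So, with $u=s/\tau\asymp\eps\alpha s$,
\[
\rho_s=e^{-\alpha s}\frac{\varphi(-u)}{\varphi(0)},\qquad\partial_t\rho_s=\frac{e^{-\alpha s}}{\tau}\,\frac{\varphi'(-u)\varphi(0)-\varphi(-u)\varphi'(0)}{\varphi(0)^2}.
\]
Taylor's formula at $u=0$ gives, for $n\ge n_0$ and all $s>0$,
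\begin{equation}\label{local}
\rho_s=e^{-\alpha s}\Big\{1+O\Big(\frac{\alpha s(1+\alpha s)}n\Big)\Big\},\qquad\partial_t\rho_s=\frac{s\,e^{-\alpha s}}{\tau^2}\big\{1+O(\eps(1+\alpha s))\big\}.
\end{equation}

\emph{Step 4: the derivative of $\hat\eta$.} First let $4\le n<n_0$. Each factor $f_j(t)=(1-e^{-t})^{j/n-1}$ of $k$ satisfies $f_j\asymp1+t^{j/n-1}$ and $|t^if_j^{(i)}|\le Cf_j$ for $i=1,2$. Writing $k(t)=t^{n-2}\int\prod_jf_j(tu_j)\,du$, with $u$ ranging over the unit simplex, we obtain
\begin{equation}\label{smalln}
k(t)\asymp t^{(n-3)/2}(1+t)^{(n-1)/2},\qquad|t^ik^{(i)}(t)|\le Ck(t)\quad(i=1,2).
\end{equation}
Now $\partial_t\rho_s=\{k'(t-s)k(t)-k(t-s)k'(t)\}/k(t)^2$ vanishes at $s=0$. By \eqref{smalln} and the monotonicity of $k$,
\begin{equation}\label{smalln2}
|\partial_t\rho_s|\le Cs/t^2\quad(s\le t/2),\qquad\int_{t/2}^t|\partial_t\rho_s|\,ds\le C .
\end{equation}
For every $n\ge4$, $k$ is locally absolutely continuous on $\R$. By Fubini's theorem, $\hat\eta$ is locally absolutely continuous with $\hat\eta'(t)=-\int_0^\infty\partial_t\rho_s\,w(s)\,ds/s$. Using \eqref{smalln2} for $n<n_0$ and \eqref{local} for $n\ge n_0$, we get
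\begin{equation}\label{eta1}
|\hat\eta'(t)|\le C(1/n+1/t)\qquad(n\ge4).
\end{equation}
For $n\ge n_0$, \eqref{local} and \eqref{lapw} give the sharper statement
\begin{equation}\label{eta2}
\hat\eta'(t)=\frac{\alpha-1}n+O\Big(\frac{\eps(1+\alpha)}{n}\Big).
\end{equation}

\emph{Step 5: the size of the jumps.} For $0<s<t$ put
\[
r=\frac st,\qquad\ell=\log\frac1{1-r},\qquad b=n\Big(r+\frac{\ell}{1+t/n}\Big).
\]
From \eqref{eta1}, \eqref{sigma} and \eqref{kappa},
\begin{equation}\label{sizes}
|\Delta_j|\le C\eps b,\qquad1-\kappa\le C\eps^2b,\qquad(1+s)/\sigma\le C(1+b)/\eps .
\end{equation}
We claim that $\rho_s\le C\kappa^2e^{-cb}$. For $n\ge n_0$ this follows from \eqref{rho1}, because $\kappa\ge ce^{-\ell}$ and $b\le2n\ell$. For $4\le n<n_0$, \eqref{smalln} gives $\rho_s\le Ce^{-\ell/2}\kappa^{3/2}$, while $\kappa\ge c\max\{e^{-\ell},1/(1+t)\}$. Using $\min(1,x)\le x^{1/(1+t)}$, we find
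\[
\rho_s/\kappa^2\le C\min\{1,(1+t)e^{-\ell}\}^{1/2}\le Ce^{-\ell/(2+2t)}\le Ce^{-cb}.
\]
This proves the claim. Consequently
\begin{equation}\label{dom}
\kappa^{-2}\rho_s\,\frac{1+s}{\sigma}\,\frac{ds}{s}\le\frac C\eps\,(1+b)e^{-cb}\,\frac{dr}{r}.
\end{equation}
We have $b\ge nr$ always, and $b\le3nr$ for $r\le1/2$. Hence
\begin{equation}\label{int}
\int_0^1b(1+b)^4e^{-cb}\,\frac{dr}r\le C,
\end{equation}
and the part of this integral with $r>1/2$ is exponentially small in $n$.

Relations \eqref{sizes}--\eqref{int} give (N2) and the first half of (N1). By \eqref{kappa}, $dr/r\asymp|d\kappa|/(1-\kappa)$. So the density in (N3) is at most
\[
\frac{C(1+b)^3e^{-cb}}{\eps(1-\kappa)}\le\frac{C}{\eps\, b\,(1-\kappa)}\le\frac{C\eps}{(1-\kappa)^2}.
\]

\emph{Step 6: the second half of (N1).} For $n<n_0$ it follows from the first half, so let $n\ge n_0$. By definition,
\[
\sigma^2\int\Delta\,dN=\sum_{j=0,1}\int_0^t\rho_s\,\frac{\sigma\Delta_j}{s}\,w_j(s)\,ds .
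\]
By Step 5, the range $s>t/2$ contributes $O(\sigma^2e^{-cn})$. For $s\le t/2$, \eqref{basic} gives $\hat\alpha(t-s)-\alpha=O(\alpha^2s/n)$, and then \eqref{eta2} gives
\[
\frac{\sigma\Delta_j}s=\frac{\alpha-1+j}n+O\Big(\frac{\eps(1+\alpha)(1+\alpha s)}n\Big).
\]
Insert this and \eqref{local}, and extend the integral of the main term to $(0,\infty)$, using $\alpha t\ge n/2$. All the errors are $O(\eps\sigma^2)$, because
\[
\frac{1+\alpha}n\int_0^\infty e^{-\alpha s/2}(1+s)\,ds\asymp\frac{(1+1/\alpha)^2}{n}\asymp\sigma^2 .
\]
By \eqref{lapw}, therefore,
\[
\sigma^2\int\Delta\,dN=\frac1n\int_0^\infty e^{-\alpha s}\{(\alpha-1)w+w_1\}\,ds+O(\eps\sigma^2)=-\frac1n\Big\{\frac{(\alpha-1)^2\tau^2}n+\frac1\alpha\Big\}+O(\eps\sigma^2).
\]
The last expression in braces equals $V(\alpha)=n\sigma^2$, so (N1) holds.

\emph{Step 7: comparison with maximum likelihood.} Put $\eta(\alpha)=h(\alpha)-\psi(n\alpha)$. By Step 1, $\eta'$ is the Laplace transform of $w$. Hence, for every $\alpha>0$,
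\begin{equation}\label{eta}
\eta(\alpha)=\eta(1)+\int_0^\infty(e^{-s}-e^{-\alpha s})\,w(s)\,\frac{ds}s .
\end{equation}
For $n\ge n_0$ and $\alpha=\hat\alpha(t)$, \eqref{local} now gives
\[
\hat H-\hat H_{\rm ML}=\int_0^\infty(e^{-\alpha s}-\rho_s)\,w(s)\,\frac{ds}s+\log(n\alpha)-\psi(n\alpha)=O\Big(\frac{1+1/\alpha}n\Big)=O(\eps\sigma).
\]

\emph{Step 8: the identity \eqref{S}.} From now on $(\alpha,\beta)$ is the true parameter. Put $x=\log S$ and $Y=\log(\beta S)$, so that
\begin{equation}\label{split}
H=x+\eta(\alpha)-\{Y-\psi(n\alpha)\}.
\end{equation}
We use two identities. The first is the classical device for estimating an exponential of a natural parameter \cite{washio}. For bounded $g$, the form of the density of $T$ and the independence of $S$ and $T$ give
\begin{equation}\label{shift}
e^{-\alpha s}\,\E g(x,T)=\E\big[\rho_s(T)\,g(x,T-s)\big].
\end{equation}
The second is the covariance identity for infinitely divisible laws (see \cite{ah}), applied to $Y$. For bounded Lipschitz $\phi$,
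\begin{equation}\label{cov}
\E\big[\{Y-\psi(n\alpha)\}\phi(Y)\big]=-\int_0^\infty e^{-\alpha s}\,\E\big[\phi(Y)-\phi(Y-s/n)\big]\,w_1(s)\,\frac{ds}s .
\end{equation}
Indeed, for $\phi(y)=e^{i\xi y}$ both sides equal $\{\psi(n\alpha+i\xi)-\psi(n\alpha)\}\E e^{i\xi Y}$. A general $\phi$ is a pointwise limit of trigonometric polynomials that are uniformly bounded and uniformly Lipschitz, so dominated convergence gives \eqref{cov}.

Take $g(x,t)=G(x+\hat\eta(t),\sigma(t))$, and abbreviate $g=g(x,T)$, $g_j=g(x-js/n,T-s)$ and $\rho_s=\rho_s(T)$. By \eqref{eta}, \eqref{shift} and \eqref{Hhat},
\[
\eta(\alpha)\,\E g=\E[\hat\eta(T)g]+\E\int_0^T\rho_s\,(g-g_0)\,w\,\frac{ds}s .
\]
By \eqref{cov}, applied conditionally on $T$, and \eqref{shift},
\[
-\E\big[\{Y-\psi(n\alpha)\}g\big]=\E\int_0^T\rho_s\,(g_0-g_1)\,w_1\,\frac{ds}s .
\]
Fubini's theorem is justified by two bounds. First, Step 5 gives $\int_0^T\rho_s|g-g_j|(1+s)\,ds/s\le C\operatorname{Lip}(G)\,\sigma^2$, and $\E\sigma^2<\infty$ by \eqref{sigma}. Second, $0\le\rho_s\le1$ and $\E\rho_s=e^{-\alpha s}$ give $\E|e^{-s}-\rho_s|\le\min\{(1+\alpha)s,\ e^{-s}+e^{-\alpha s}\}$. Adding the two displays and using \eqref{split}, we obtain
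\[
\E[(H-\hat H)g]=\sum_{j=0,1}\E\int_0^T\rho_s\,(g-g_j)\,w_j\,\frac{ds}s .
\]
By \eqref{jumps}, $g_j=G(\hat H-\sigma\Delta_j,\kappa\sigma)$, so this is \eqref{S}.

Taking $G=1$ shows that $\hat H$ is unbiased. It has finite variance by \eqref{eta1}, and it is a function of the complete sufficient statistic. The Lehmann--Scheff\'e theorem finishes the proof. \qed

\subsection{Proof of Theorem \ref{noprior}}\label{Anoprior}

Let $G_v$ denote a gamma variable with shape $v$ and rate $1$. Propriety requires $n\alpha+a>0$ for $\Pi$-almost all $\alpha$. The marginal posterior of $\alpha$ is proportional to
\[
\Gamma(n\alpha+a)\,\Gamma(\alpha)^{-n}\,n^{-n\alpha}e^{-\alpha T}\,\Pi(d\alpha).
\]
Given $\alpha$, the posterior law of $H-\log S$ is that of $h(\alpha)-\log G_{n\alpha+a}$. So the posterior $\gamma$-quantile of $H$ has the form $\log S+u(T)$. Its coverage is $\E_\alpha Q_\alpha(u(T))$, where $Q_\alpha$ is the continuous, strictly increasing distribution function of $h(\alpha)-\log G_{n\alpha}$.

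As $\alpha\to\infty$, $h(\alpha)-\log G_{n\alpha}=-\frac12\log\alpha+O_P(1)$. As $\alpha\to0$, $\alpha\{h(\alpha)-\log G_{n\alpha}\}$ converges in law to $-1+G_1/n$, which is negative with probability $1-e^{-n}>\gamma$. Hence the continuous function $\xi(\alpha)=Q_\alpha^{-1}(\gamma)$ tends to $-\infty$ at both ends of $(0,\infty)$. It attains a maximum $\xi^*$ at some $\alpha^*$.

Suppose that $a\ge0$. Then $G_{n\alpha+a}$ is stochastically at least $G_{n\alpha}$, so $u(T)\le\xi^*$. Coverage $\gamma$ at $\alpha^*$ forces $u=\xi^*$ almost everywhere. The coverage then exceeds $\gamma$ at every $\alpha$ with $\xi(\alpha)<\xi^*$.

Suppose that $a<0$, so that $\Pi$ is concentrated on $\alpha>\alpha_0=-a/n>0$. The marginal posterior is stochastically decreasing in $T$. So there is $\alpha_1>\alpha_0$ such that $\{\alpha>\alpha_1\}$ has posterior probability at most $\gamma/2$ whenever $T\ge1$. Choose $u_0$ with
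\[
\PP\Big(\min_{[\alpha_0,\alpha_1]}h-\log G_{n\alpha_1}\le u_0\Big)<\gamma/2 .
\]
Then $u(T)\ge u_0$ for $T\ge1$, and the coverage is at least $\PP_\alpha(T\ge1)\,Q_\alpha(u_0)$. As $\alpha\to0$ this tends to $1-e^{-n}>\gamma$. \qed

\subsection{Proof of Theorem \ref{matching}}\label{Amatching}

With respect to Lebesgue measure, \eqref{pdf} is an exponential family with natural parameter $\vartheta=(\alpha-1,-\beta)$ and statistic $\mathbf t=(\log X,X)$. If $A$ is its cumulant function and $I=\nabla^2A$, then $H=A-\vartheta\cdot\nabla A$ and $\nabla H=-I\vartheta$. So rays from $\vartheta=0$ are orthogonal, in the information metric, to the level curves of $H$. Thus $\theta_2=(\alpha-1)/\beta$ is orthogonal to $\theta_1=H$, and $I_{11}=1/V$. The Jacobian is
\[
\frac{\partial(\theta_1,\theta_2)}{\partial(\alpha,\beta)}=\frac{1-(\alpha-1)h'(\alpha)}{\beta^2}=\frac{V(\alpha)}{\beta^2},
\]
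which gives the stated form of the first-order matching priors.

We have $\partial_1^2l=\partial_1^2\vartheta\cdot(\mathbf t-\nabla A)-I_{11}$. Along a ray, $\partial_1^2\vartheta$ is parallel to $\partial_1\vartheta$, and hence is orthogonal to $\partial_2\vartheta$ in the information metric. Therefore
\[
L_{112}=-\partial_2I_{11}=V'(\alpha)\,\partial_2\alpha/V^2 .
\]
This never vanishes, since $V'<0$ by Step 1 of Appendix \ref{Agamma} and $\partial_2\alpha=\beta/V$.

A change of unit acts by $(\theta_1,\theta_2)\mapsto(\theta_1+\log c,\,c\theta_2)$. In \eqref{MD} it fixes the coefficient of $g$ and multiplies the nonzero coefficient of $g'$ by $c$. So \eqref{MD} has the form $(\log g)'(\theta_2)=\beta\,b(\alpha)$ for some function $b$. For fixed $\alpha\ne1$, this says that $\theta_2(\log g)'(\theta_2)=(\alpha-1)b(\alpha)$ for all $\theta_2$ with the sign of $\alpha-1$. Letting $\theta_2\to0$ shows that the right side is zero, so $g$ is constant. The posterior then behaves like $\beta^{n\alpha-2}$ near $\beta=0$, which is not integrable for any $\alpha\le1/n$. \qed

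\subsection{Proof of Theorem \ref{renyi}}\label{Arenyi}

Direct integration gives $H_\nu=h_\nu(\alpha)-\log\beta$, where
\[
h_\nu'(\alpha)=\frac{\nu}{1-\nu}\{\psi(\nu\alpha+1-\nu)-\psi(\alpha)-\log\nu\}.
\]
By Gauss's integral for $\psi$, $h_\nu'$ is the Laplace transform of the bounded function
\[
\tilde w_0(s)=\frac\nu{1-\nu}\,\frac{\omega(s)-e^{-(1-\nu)s/\nu}\omega(s/\nu)}{s}.
\]
In \eqref{Hhat} and in the definition of $N$, replace $h$ and $w_0$ by $h_\nu$ and $\tilde w_0$, and keep $\sigma$ unchanged.

In Appendix \ref{Agamma}, the proofs of \eqref{eta1}, Step 5, \eqref{eta} and Step 8 use only two facts about $w_0$: it is $O(1+s)$, and its Laplace transform is $h'$. So \eqref{S}, (N2), (N3) and the first half of (N1) hold with constants depending only on $\nu$. They remain true with $\eps=1$, and for $\eps=1$ the second half of (N1) follows from the first. Theorem \ref{general}, with $W$ as in the proof of Theorem \ref{main}, gives the result. \qed

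\end{document}
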